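# A Sharp Dimension Threshold for Cluster Recovery by the Maximum Pseudo β-Likelihood Estimators in Multivariate Normal Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum pseudo $\beta$-likelihood estimator is a robust clustering tool designed for multivariate normal (MVN) mixtures of larger dimension $p$. Its consistency theory concerns the maximizer of a population criterion. We ask whether this maximizer finds the true groups when the model is correct and the groups are far apart, and show that the answer is governed by $p\beta^3$. For components with equal determinants, the groups are recovered in suitable units of measurement if $\lim p\beta^3<\frac{16}{3}\log(1+\pi_{\min}/\pi_{\max})$, and in no units if the inequality is reversed. Further clusters are lost at further explicit thresholds. When $p\beta^3$ is large, one fitted cluster has exponentially small probability, whatever the separation and the units. For fixed $\beta$, we find the size and shape of such a cluster.

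## 1 Introduction

Normal mixtures are a standard model for populations made up of several groups. In $p$ dimensions, a mixture with $k$ components has the density
$$f_{\theta}(x)=\sum_{j=1}^k\pi_j\,\phi_p(x,\mu_j,\Sigma_j),$$
where $\phi_p(\cdot,\mu,\Sigma)$ is the MVN density and the weights $\pi_j\ge0$ add up to one.

Since likelihood methods are sensitive to outliers, robust alternatives have been built on trimming (García-Escudero et al. (2008) [9]) and on the density power divergence (DPD) of Basu et al. (1998) [1], as in Fujisawa and Eguchi (2006) [8]. To make the DPD approach tractable in higher dimensions, Chakraborty et al. (2022a) [3] assigned each observation to one cluster and applied the DPD within the clusters. This gives the maximum pseudo $\beta$-likelihood estimator (MPLE$_\beta$). Chakraborty et al. (2022b) [4] studied its existence and its convergence to the maximizer of the population criterion. They did not relate that maximizer to the true components.

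Hard assignment is known to cause bias when the components overlap (Bryant and Williamson (1978) [2]), but one expects the true groups to be found once they are far apart. Coretto and Hennig (2025) [6] proved a result of this kind for constrained maximum likelihood. We know of no corresponding result for the MPLE$_\beta$. The difficulties of DPD estimation in higher dimensions discussed by Chakraborty et al. (2024) [5] are computational.

This article shows that the expected behaviour holds only up to a sharp threshold in $p\beta^3$. Beyond it, the criterion prefers to give up one true group and to spend two components on another, one of which fits only a small central core. On that core the bias correction of the DPD loses its effect. The criterion then behaves like the $L_q$-likelihood of Ferrari and Yang (2010) [7] with $q=1-\beta$, whose target is proportional to the $1/q$-th power of the true density.

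Section 2 describes the estimator and fixes the notation. Section 3 proves the three main theorems, Section 4 gives an example, and Section 5 concludes. The supporting lemmas are proved in the Appendix.

## 2 Maximum Pseudo β-Likelihood Estimation

Let $k\ge2$ and $0<\beta<1$. Given $\theta=(\pi_j,\mu_j,\Sigma_j)_{j\le k}$, write $g_j=\phi_p(\cdot,\mu_j,\Sigma_j)$. The cluster $A_j$ is the set on which $\pi_jg_j=\max_l\pi_lg_l$. Ties go to the smallest index, so that the clusters form a partition. For $g=\phi_p(\cdot,\mu,\Sigma)$, put
$$b(g)=\frac{1}{1+\beta}\int g^{1+\beta}=\frac{(2\pi)^{-p\beta/2}|\Sigma|^{-\beta/2}}{(1+\beta)^{1+p/2}},\qquad \rho_g=\frac{g^\beta}{\beta}-b(g).$$
With $0\log 0=0$, the pseudo $\beta$-likelihood of [3, 4] at a distribution $P$ is
$$L_\beta(\theta,P)=\sum_{j}P(A_j)\log\pi_j+S(\theta,P),\qquad S(\theta,P)=\sum_j\int_{A_j}\rho_{g_j}\,dP .$$
Let $M$ and $m$ be the largest and smallest eigenvalues of $\Sigma_1,\dots,\Sigma_k$. The parameter space $\Theta_C$ is defined by two constraints, with given constants $c\ge1$ and $c_1>0$.

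* **Eigenvalue Ratio (ER) Constraint:** $M/m\le c$.
* **Non-singularity (NS) Constraint:** $m\ge c_1$.

The MPLE$_\beta$ maximizes $L_\beta(\cdot,F_n)$ over $\Theta_C$, where $F_n$ is the empirical distribution of a random sample from $F$.

**The true model.** Throughout, $F$ has density $f=\sum_{i=1}^k\pi_i^0f_i$, where $f_i=\phi_p(\cdot,\mu_i^0,\Sigma_i^0)$. We write $P_i$ for the law with density $f_i$, and $M_0,m_0$ for the extreme eigenvalues of the true dispersion matrices. The cluster probabilities are $w_j=F(A_j)$. The misclassification probability is
$$\operatorname{err}(\theta)=\min_{\varpi}\sum_i\pi_i^0P_i(A_{\varpi(i)}^c),$$
where $\varpi$ runs over the permutations. Put
$$V_i=\int f_i\rho_{f_i}=\frac{b(f_i)}{\beta},\qquad v_i=\pi_i^0V_i,$$
and label the components so that $v_1\ge\dots\ge v_k$. Multiplying the data by $\lambda$ (and $c_1$ by $\lambda^2$) multiplies every $v_i$ by $\lambda^{-p\beta}$. Thus $v_1$ represents the unit of measurement, while the ratios $v_i/v_1$ do not depend on it.

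**Near maximizers.** Let $L^*=\sup_{\Theta_C}L_\beta(\cdot,F)$. A single component with dispersion $\lambda I$, $\lambda\to\infty$, shows that $L^*\ge0$. If $H$ denotes the Shannon entropy, Gibbs' inequality gives
$$L_\beta(\theta,P)\le\bar L(\theta,P):=S(\theta,P)-H\big(P(A_1),\dots,P(A_k)\big).$$
We call $\theta\in\Theta_C$ **$\delta$-optimal** if $\bar L(\theta,F)\ge L^*-\delta v_1$. Every population maximizer is $0$-optimal. By Lemma A.1, for every $\delta>0$ the MPLE$_\beta$ is almost surely $\delta$-optimal for all large $n$. Our theorems therefore apply to both, with $n\to\infty$ taken first, and need no uniqueness assumption.

**Constants.** Define
$$s=\frac{\beta}{\log(1+\beta)},\qquad t=(1-\beta)s,\qquad \gamma=\frac{\beta+(1-\beta)\log(1-\beta)-\beta\log s}{2},$$
$$\ell(\tau)=\log\frac{(1+\beta)\tau^{1-\beta}}{\tau+\beta}.$$
Since $1<s<1+\beta$, we have $1-\beta<t<s-\beta<1$. Also $\ell(1)=0$ and $\ell'(\tau)=\beta(1-\beta-\tau)/\{\tau(\tau+\beta)\}$, so $\ell$ increases up to $1-\beta$ and decreases afterwards. As $\beta\to0$, uniformly in bounded $x$,
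$$s=1+\frac\beta2+O(\beta^2),\qquad \gamma=\frac{3\beta^3}{16}+O(\beta^4),\qquad \ell(1-x\beta)=\Big(x-\frac{x^2}2\Big)\beta^3+O(\beta^4).\tag{1}$$

The parameters of $g=\phi_p(\cdot,\mu,\Sigma)$ *relative to* $f_i$ are
$$\nu=(\Sigma_i^0)^{-1/2}(\mu-\mu_i^0),\qquad T=(\Sigma_i^0)^{-1/2}\Sigma(\Sigma_i^0)^{-1/2}.$$
If $T$ has eigenvalues $\tau_1,\dots,\tau_p$, Gaussian integration gives
$$R_i(g):=\frac1{\beta V_i}\int f_ig^\beta=(1+\beta)\exp\Big\{\frac12\sum_{l}\ell(\tau_l)-\frac\beta2\,\nu'(T+\beta I)^{-1}\nu\Big\}.\tag{2}$$

## 3 Theoretical Results

We assume that the true dispersion matrices satisfy the constraints with some room to spare.

**Assumption 1.** All the $\pi_i^0$ are positive, $tm_0\ge c_1$, and $M_0\le c\,t\,m_0$.

The factor $t$ is about $0.62$ at $\beta=0.5$ and tends to $1$ as $\beta\to0$.

We first show that a cluster is lost whenever $p\beta^3$ is large. We then describe what replaces it, and finally locate the exact threshold. The first two results place no condition on the true means.

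**Theorem 3.1 (Vanishing Cluster).** *There are an absolute constant $\varepsilon_0>0$ and a constant $a_0$, depending only on $k$ and $\min_i\pi_i^0$, with the following property. If Assumption 1 holds and $p\beta^3\ge a_0$, then every $1$-optimal $\theta$ satisfies*
$$\min_jw_j\le e^{-\varepsilon_0p\beta^2},\qquad\text{and hence}\qquad \operatorname{err}(\theta)\ge\min_i\pi_i^0-e^{-\varepsilon_0p\beta^2}.$$

*Proof.* Let $w=\min_jw_j\le1/2$, which we may assume positive. The entropy of the cluster probabilities is at least $w\log2$. Hence Lemma A.2(a) gives
$$L^*-v_1\le\bar L(\theta,F)\le kv_1w^{-\beta}-w\log2.\tag{3}$$

Take $\tau=s-\beta$ in Lemma A.3. As functions of $\beta\in(0,1]$, both $(1-\tau)/\beta$ and $\ell(\tau)/\beta^3$ are continuous and positive, and by (1) they have positive limits at $0$. So both exceed an absolute constant $\varepsilon\in(0,1)$. We also have $\Pr(\chi^2_p\le p)\ge1/2$ and $2/\beta\le e^{1/\beta}\le e^{p\beta^2/a_0}$. For $a_0\ge8/\varepsilon^2$, the quantities in that lemma therefore satisfy
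$$J(\tau)\ge\tfrac12e^{\varepsilon p\beta^3/2},\qquad \xi\le e^{-\varepsilon^2p\beta^2/8}.$$

If $v_1<2\xi$, then (3) and $L^*\ge0$ give $w^2\le w^{1+\beta}\le3(k+1)\xi$. As $p\beta^2\ge a_0$, this yields $w\le e^{-\varepsilon^2p\beta^2/32}$ for large $a_0$.

If $v_1\ge2\xi$, then (3) and Lemma A.3(b) give, for large $a_0$,
$$kw^{-\beta}\ge\tfrac14e^{\varepsilon p\beta^3/2}-\frac1{\pi_1^0}-\frac32\ge ke^{\varepsilon p\beta^3/4}.$$
Thus $w\le e^{-\varepsilon p\beta^2/4}$. The theorem follows with $\varepsilon_0=\varepsilon^2/32$. ∎

The mechanism is as follows. For fixed $\beta$, the score $\rho_g$ is positive only up to the squared Mahalanobis distance $p/s+O(1)$, whereas a typical draw from $g$ lies at about $p$. A component therefore gains by handing the bulk of its group to another component and shrinking onto what remains. The next theorem shows that the maximizer does contain such a shrunken component.

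**Theorem 3.2 (Shape of the Spurious Cluster).** *Let $p\to\infty$ with $\beta,k,c$ and $\pi^0$ fixed. Suppose that Assumption 1 holds and $\liminf v_1>0$. Then $\gamma>0$ and*
$$L^*=v_1\exp\{p\gamma+O(\log p)\}.$$
*Moreover, every $1$-optimal $\theta$ has a component $g_j$ whose parameters relative to some $f_i$ satisfy*
$$\|T-tI\|_F^2+\|\nu\|^2=O(\log p),$$
*where $\|\cdot\|_F$ is the Frobenius norm, and whose cluster satisfies*
$$\log w_j=\frac p2\{\beta+\log(1-\beta)\}+O\big(\sqrt{p\log p}\big).$$

*Proof.* We write $\gtrsim$ and $\lesssim$ for inequalities up to constants independent of $p$. Lemma A.3 with $\tau=t$, for which $\xi\to0$, gives $\gamma>0$ and $L^*\gtrsim v_1e^{p\gamma}/\sqrt p$. Lemma A.2(b) gives $L^*\lesssim v_1e^{p\gamma}$. This proves the first assertion.

A $1$-optimal $\theta$ has $S(\theta,F)\gtrsim v_1e^{p\gamma}/\sqrt p$. Choose $j$ such that $\int_{A_j}f\rho_{g_j}$ obeys a bound of the same form, and then $i$ such that $\pi_i^0\int_{A_j}f_i\rho_{g_j}$ does. Let $q_i$ and $h$ be the densities of Lemma A.2(b) for $g=g_j$. That lemma gives $v_i\int_{A_j}q_i^{1-\beta}h^\beta\gtrsim v_1/\sqrt p$. By Hölder's inequality,
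$$\frac{v_i}{v_1}\gtrsim p^{-1/2},\qquad\int q_i^{1-\beta}h^\beta\gtrsim p^{-1/2},\qquad\Big(\int_{A_j}q_i\Big)^{1-\beta}\gtrsim p^{-1/2}.\tag{4}$$

*The parameters.* Let $\lambda_l=\tau_l/t$. The second bound in (4) reads
$$\sum_l\big[\log\{\beta+(1-\beta)\lambda_l\}-(1-\beta)\log\lambda_l\big]+\beta\,\nu'(\beta I+T/s)^{-1}\nu=O(\log p).$$
The bracket is positive except for a double zero at $\lambda_l=1$, and it diverges at $0$ and $\infty$. So some $\lambda_l$ lies in $[1/2,2]$ when $p$ is large. The condition number of $T$ is at most $c^2$, so all the $\lambda_l$ lie in a fixed compact subset of $(0,\infty)$. There the bracket is $\gtrsim(\lambda_l-1)^2$, which proves the bound on $T$ and $\nu$. By the Cauchy–Schwarz inequality and (4),
$$b(g_j)=\beta V_i|T|^{-\beta/2}=v_1t^{-p\beta/2}e^{O(\sqrt{p\log p})}.$$

*Upper bound on $w_j$.* Since $\int_{A_j}f\rho_{g_j}\ge0$, Lemma A.2(b) with $\lambda=1/2$ gives
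$$\tfrac12b(g_j)w_j\le\int f\Big(\frac{g_j^\beta}\beta-\frac{b(g_j)}2\Big)_+\lesssim v_1e^{p\gamma}.$$
The required bound follows because $2\gamma+\beta\log t=\beta+\log(1-\beta)$.

*Lower bound on $w_j$.* Under $q_i$ we have $\log(f_i/q_i)=\frac p2\log(1-\beta)+\frac\beta2Y$ with $Y\sim\chi^2_p$. We use the inequality $\Pr(Y\le p-2\sqrt{px})\le e^{-x}$ (Laurent and Massart (2000) [10]), with $x$ a large multiple of $\log p$. By the last bound in (4), at least half of the $q_i$-mass of $A_j$ lies where $Y>p-2\sqrt{px}$. Therefore
$$w_j\ge\frac{\pi_i^0}2\Big(\int_{A_j}q_i\Big)\exp\Big[\frac p2\{\beta+\log(1-\beta)\}-\beta\sqrt{px}\Big].$$
Another use of (4) completes the proof. ∎

We now turn to bounded $p\beta^3$ and widely separated groups. Let
$$\Delta=\min_{i\ne l}\|\mu_i^0-\mu_l^0\|/\sqrt{M_0}.$$

**Assumption 2.** The dimension $p$ tends to infinity with $k,c$ and $\pi^0$ fixed. Moreover $p\beta\ge1$, $\;p\beta^3\to a\in[0,\infty)$, $\;\Delta/p^{2/3}\to\infty$, and $v_i/v_1\to u_i\ge0$ for each $i$.

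Put
$$G=e^{3a/16},\qquad a_j=\frac{16}3\log\Big(1+\frac{u_{k+1-j}}{u_j}\Big)\quad(1\le j\le k/2,\ u_j>0).$$
The $a_j$ are nondecreasing in $j$. If the true determinants are equal, then $a_1=\frac{16}3\log(1+\pi^0_{\min}/\pi^0_{\max})$.

**Theorem 3.3 (Sharp Threshold).** *Let Assumptions 1 and 2 hold, and let $\theta=\theta_p$ be $\delta_p$-optimal with $\delta_p\to0$.*

1. *If $a>a_1$, then $\liminf\operatorname{err}(\theta)>0$, whatever the behaviour of $v_1$.*
2. *If $a<a_1$ and $v_1\to\infty$, then $\operatorname{err}(\theta)\to0$.*
3. *Let $v_1\to\infty$ and $u_k>0$, and let $a$ differ from every $a_j$. Put $r=\#\{j:a_j<a\}$. Then the $r$ smallest cluster probabilities tend to zero, and the other $k-r$ stay bounded away from zero.*
4. *Let $k=2$ and $v_1\to v\in(0,\infty)$. Then $\operatorname{err}(\theta)\to0$ if $v(1+u_2-G)>H(\pi^0)$, and $\liminf\operatorname{err}(\theta)>0$ if $v(1+u_2-G)<H(\pi^0)$.*

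*Proof.* We pass to subsequences freely. For $0\le r\le k/2$, let
$$\Psi_r=G\sum_{i\le r}u_i+\sum_{r<i\le k-r}u_i .$$
The increment $\Psi_r-\Psi_{r-1}=(G-1)u_r-u_{k+1-r}$ has the sign of $a-a_r$.

*Part 1.* Suppose that $\operatorname{err}(\theta)\to0$. Then, after relabelling, $w_j\to\pi_j^0$. As $\beta\to0$, Lemma A.2(a) gives
$$L^*-o(v_1)\le\bar L(\theta,F)\le v_1\{\Psi_0+o(1)\}-H(\pi^0)+o(1).\tag{5}$$
Since $L^*\ge0$, this forces $\liminf v_1>0$. Lemma A.5 then gives $L^*\ge v_1\Psi_1-H(\pi^0)-o(v_1)$. This contradicts (5), because $\Psi_1>\Psi_0$.

*Parts 2 and 3.* In Part 2 we have $u_k>0$ and $r=0$. In both parts, $r$ is the unique maximizer of $\Psi$, and Lemma A.5 gives
$$\liminf S(\theta,F)/v_1\ge\Psi_r.$$

Attach each fitted component to the true mean nearest to its own mean, breaking ties by the smallest index. Let $N_i$ be the set of components attached to $\mu_i^0$; we may assume that these sets do not depend on $p$. Write
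$$S(\theta,F)=\sum_iv_iy_i,\qquad y_i=\frac1{V_i}\sum_j\int_{A_j}f_i\rho_{g_j}.\tag{6}$$
By Lemma A.4, $\limsup y_i$ is at most $0$, $1$ or $G$ according as $|N_i|=0$, $|N_i|=1$ or $|N_i|\ge2$.

Suppose that $z$ of the sets $N_i$ are empty and $r'$ have at least two elements. Then $r'\le k/2$ and $z\ge r'$, with equality only if no set has more than two elements. Hence
$$\Psi_r\le\Psi_0+(G-1)\sum_{|N_i|\ge2}u_i-\sum_{N_i=\emptyset}u_i\le\Psi_{r'}-(z-r')u_k .$$
It follows that $z=r'=r$ and that each $y_i$ converges to its upper bound. So there are $k-2r$ singletons and $r$ pairs among the $N_i$.

If $N_i=\{j\}$, then $y_i\to1$, and Lemma A.4(c) gives $P_i(A_j)\to1$. This proves Part 2, and it shows that $w_j$ is bounded away from zero in Part 3.

If $N_i=\{j,j'\}$, then $y_i\to G>1$. Lemma A.4(a) and Hölder's inequality give
$$y_i\le\frac1{\beta V_i}\int f_i\max(g_j,g_{j'})^\beta+o(1)\le(1+\beta)\Big\{\frac{b(g_j)+b(g_{j'})}{\beta V_i}\Big\}^{\beta/(1+\beta)}+o(1).$$
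Since $\beta^\beta\to1$, one member of the pair, say $j$, has $b(g_j)/v_1\to\infty$. On the other hand, $S(\theta,F)\ge0$ implies
$$\sum_lb(g_l)w_l\le\sum_{i',l}v_{i'}R_{i'}(g_l)=O(v_1).$$
Thus $w_j\to0$. By Lemma A.4(b), $P_i(A_j\cup A_{j'})$ is bounded away from zero, and hence so is $w_{j'}$. This proves Part 3.

*Part 4.* Put $\Lambda=v(1+u_2)-H(\pi^0)$. Lemma A.5 gives $\liminf L^*\ge\max(\Lambda,Gv)$; when $a=0$, the value $Gv=v$ is obtained by fitting $f_1$ alone. If $\Lambda<Gv$, then (5) rules out $\operatorname{err}(\theta)\to0$ along any subsequence.

Let $\Lambda>Gv$. If both components were attached to the same mean, Lemma A.4 would give $\limsup\bar L(\theta,F)\le Gv$. So we may take $N_i=\{i\}$ and $P_i(A_i)\to x_i$ for $i=1,2$. Put $w=\pi_1^0x_1+\pi_2^0(1-x_2)$. Lemma A.4(c) gives
$$\Lambda\le v(x_1+u_2x_2)-H(w,1-w).$$
The right side is convex on $[0,1]^2$. It equals $\Lambda$ at $(1,1)$, and it is at most $v<\Lambda$ at the other three vertices. Hence $x_1=x_2=1$. ∎

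## 4 An Illustrative Example

Take two groups with equal weights and common dispersion $\varsigma^2I$. Then
$$v_1=v_2=\frac{(2\pi\varsigma^2)^{-p\beta/2}}{2\beta(1+\beta)^{1+p/2}},\qquad a_1=\frac{16}3\log2\approx3.70.$$
By Part 4 of Theorem 3.3, the boundary of the recovery region is the curve
$$v\,(2-e^{3a/16})=\log2 .$$

For $0<a<a_1$ the outcome depends on the units. A fixed variance $\varsigma^2<1/(2\pi e)$ gives $v_1\to\infty$, and the groups are recovered. A fixed variance $\varsigma^2>1/(2\pi e)$, such as $\varsigma^2=1$, gives $v_1\to0$, and (5) shows that they are not. For $a>a_1$, neither rescaling nor further separation helps.

The equation $p\beta^3=a_1$ corresponds to $p\approx137$ at $\beta=0.3$ and to $p\approx30$ at $\beta=0.5$. These values are only indicative, since the threshold is a limit as $\beta\to0$.

For fixed $\beta=0.5$ and $\liminf v_1>0$, Theorem 3.2 describes the spurious cluster. Its dispersion is about $0.617\,\varsigma^2I$ and its probability is about $e^{-0.097p}$. The maximum of the criterion exceeds $v_1$ by a factor of about $e^{0.024p}$.

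## 5 Concluding Remarks

We have determined when the target of the MPLE$_\beta$ recovers widely separated normal groups in high dimensions. The tuning parameter must be $O(p^{-1/3})$, with the exact constant given by Theorem 3.3.

The failure arises because the integral term of each component is weighted by the probability of its cluster, which the fit can make very small. For comparison, consider the criterion
$$\sum_j\Big\{\frac1\beta\int_{A_j}f\,(\pi_jg_j)^\beta-\frac1{1+\beta}\int(\pi_jg_j)^{1+\beta}\Big\}.$$
By (7) below, it never exceeds $\int f^{1+\beta}/\{\beta(1+\beta)\}$. The true parameter attains this bound in the limit as the means separate, so splitting off a core brings no gain in that limit.

Our results concern the global maximizer studied in [4], with $n\to\infty$ before $p\to\infty$. They do not describe the output of the approximate algorithm of [3], which need not be a global maximizer. We have not treated the critical values $a=a_j$, and we do not claim that the separation rate in Assumption 2 is the smallest possible.

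## Appendix A: Required Lemmas

**Lemma A.1.** *Fix $p$, $\beta$ and $F$. Let $\hat\theta_n\in\Theta_C$ maximize $L_\beta(\cdot,F_n)$ up to an error tending to zero. Then $\liminf\bar L(\hat\theta_n,F)\ge L^*$ almost surely.*

*Proof.* By the NS constraint, $g_j^\beta$ and $b(g_j)$ are bounded by a constant $C$ on $\Theta_C$. Also
$$\int_{A_j}g_j^\beta\,dP=\int_0^CP(A_j\cap\{g_j^\beta>y\})\,dy .$$
The sets $A_j$ and $A_j\cap\{g_j^\beta>y\}$ are intersections of at most $k$ sets defined by quadratic inequalities. They form a Vapnik–Červonenkis class, on which $F_n\to F$ uniformly almost surely (van der Vaart and Wellner (1996) [11], Sections 2.4 and 2.6; this device is also used in [4]).

As $H$ is uniformly continuous, $\bar L(\cdot,F_n)\to\bar L(\cdot,F)$ uniformly on $\Theta_C$. For each fixed $\theta$, therefore,
$$\bar L(\hat\theta_n,F)\ge L_\beta(\hat\theta_n,F_n)-o(1)\ge L_\beta(\theta,F_n)-o(1)\to L_\beta(\theta,F).$$
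Now let $\theta$ run through a maximizing sequence. ∎

**Lemma A.2.**

*(a) For every normal density $g$ we have $\int f_i\rho_g\le V_i$. Also $S(\theta,F)\le(\min_jw_j)^{-\beta}\sum_iv_i$.*

*(b) Let $g=\phi_p(\cdot,\mu,\Sigma)$, $h=\phi_p(\cdot,\mu,\Sigma/s)$, $q_i=\phi_p(\cdot,\mu_i^0,(1-\beta)\Sigma_i^0)$ and $\kappa=\beta^{1-s}e^\beta$. For $\lambda>0$ we have, pointwise,*
$$f_i\Big(\frac{g^\beta}\beta-\lambda b(g)\Big)_+\le\lambda^{1-s}\kappa\,V_ie^{p\gamma}\,q_i^{1-\beta}h^\beta .$$
*Consequently the quantities in (6) satisfy $y_i\le\kappa k^\beta e^{p\gamma}$.*

*Proof.* (a) For $x,y\ge0$, Young's inequality gives
$$\frac{yx^\beta}\beta-\frac{x^{1+\beta}}{1+\beta}\le\frac{y^{1+\beta}}{\beta(1+\beta)}.\tag{7}$$
Integrating with $x=g$ and $y=f_i$ proves the first claim. Taking $x=g_j$ and $y=f1_{A_j}/w_j$ gives
$$\int_{A_j}f\rho_{g_j}\le \frac{w_j^{-\beta}}{\beta(1+\beta)}\int_{A_j}f^{1+\beta}.$$
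Now sum over $j$ and use $f^{1+\beta}\le\sum_i\pi_i^0f_i^{1+\beta}$.

(b) Since $s>1$, we have $(x-y)_+\le x^sy^{1-s}$ for $x,y>0$. With $x=g^\beta/\beta$ and $y=\lambda b(g)$, this becomes
$$\Big(\frac{g^\beta}\beta-\lambda b(g)\Big)_+\le\lambda^{1-s}\beta^{-s}(1+\beta)^{(s-1)(1+p/2)}s^{-p\beta/2}\,h^\beta .$$
Moreover,
$$f_i=\beta V_i(1+\beta)^{1+p/2}(1-\beta)^{p(1-\beta)/2}q_i^{1-\beta}.$$
Multiplying these and using $(1+\beta)^s=e^\beta$ proves the pointwise bound. Finally, Hölder's inequality gives
$$\sum_j\int_{A_j}q_i^{1-\beta}h_j^\beta\le\sum_j\Big(\int_{A_j}q_i\Big)^{1-\beta}\le k^\beta.\qquad∎$$

Write $D_i(x)=(x-\mu_i^0)'(\Sigma_i^0)^{-1}(x-\mu_i^0)$.

**Lemma A.3.** *Let $t\le\tau<1$ and $1\le\sigma\le1/\tau$. Define the core $g=\phi_p(\cdot,\mu_i^0,\tau\Sigma_i^0)$, the host $\tilde f=\phi_p(\cdot,\mu_i^0,\sigma\Sigma_i^0)$, the set $K=\{D_i\le\tau p/s\}$, and*
$$\eta=\Big(\frac\tau\sigma\Big)^{p/2}e^{p(1-\tau/\sigma)/(2s)},\qquad\xi=\frac2\beta e^{-p(1-\tau)^2/4},\qquad J(\tau)=e^{p\ell(\tau)/2}\Pr\Big(\chi_p^2\le\frac{p(\tau+\beta)}s\Big).$$

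*(a) We have $K=\{\eta g\ge\tilde f\}$ and $\eta\le\xi$. If $v_i\ge\xi$, then $\int_Kf(\rho_g+\log\eta)\ge(v_i-\xi)J(\tau)$.*

*(b) If Assumption 1 holds and $v_1\ge\xi$, then $L^*\ge(v_1-\xi)J(\tau)-v_1/\pi_1^0-\xi$.*

*(c) We have $\gamma>0$ and $J(t)\ge e^{p\gamma}/(3\sqrt p)$.*

*Proof.* (a) The description of $K$ follows by taking logarithms. With $x=\tau/\sigma\le\tau$, we have
$$\log\eta\le\frac p2(\log x+1-x)\le-\frac p4(1-\tau)^2,$$
so $\eta\le\xi$.

Put $y=\frac{p\beta}2\log(1/\tau)$. Since $1-\tau<\beta$, we have $y\ge\frac p2(1-\tau)^2$. On $K$ we have $g^\beta\ge(1+\beta)b(g)$, and hence
$$\rho_g\ge\frac{g^\beta}{\beta(1+\beta)}\ge\frac{b(g)}\beta=e^yV_i\ge e^yv_i .$$
Also $-\log\eta\le2y/\beta\le(2/\beta)e^{y/2}\le\xi e^y$. Thus $\rho_g+\log\eta\ge(1-\xi/v_i)\rho_g\ge0$ on $K$, and
$$\int_Kf(\rho_g+\log\eta)\ge\Big(1-\frac\xi{v_i}\Big)\frac{\pi_i^0}{\beta(1+\beta)}\int_Kf_ig^\beta=(v_i-\xi)J(\tau).$$
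The last step uses (2) and the fact that $f_ig^\beta$ is proportional to the normal density with mean $\mu_i^0$ and dispersion $\tau\Sigma_i^0/(\tau+\beta)$.

(b) Take $i=1$ and $\sigma=1$. Give $g$ and $f_1$ the weights $\eta/(1+\eta)$ and $1/(1+\eta)$, and let the other components be copies of $f_1$ with weight zero. This parameter lies in $\Theta_C$, and its value is at least
$$\int_Kf(\rho_g+\log\eta)-b(f_1)-\log(1+\eta).$$
Now apply (a) and $b(f_1)\le v_1/\pi_1^0$.

(c) With $x=(\tau+\beta)/s$, we have
$$\ell(\tau)+\log x+1-x=(1-\beta)\log\tau-\log s+1-\tau/s .$$
The right side attains its maximum $2\gamma$ at $\tau=t$. At $\tau=s-\beta$ it equals $\ell(s-\beta)>0$, so $\gamma>0$. By Stirling's formula,
$$\Pr(\chi^2_p\le px)\ge\frac{(px/2)^{p/2}e^{-px/2}}{\Gamma(1+p/2)}\ge\frac{(xe^{1-x})^{p/2}}{3\sqrt p}.$$
Taking $\tau=t$ gives the bound on $J(t)$. ∎

**Lemma A.4.** *Let Assumptions 1 and 2 hold. Consider any sequence in $\Theta_C$ for which the sets $N_i$ from the proof of Theorem 3.3 do not depend on $p$. Put $U_i=\bigcup_{j\in N_i}A_j$.*

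*(a) $R_i(g_j)=O(1)$ for all $j$, and $R_i(g_j)\to0$ for $j\notin N_i$.*

*(b) $y_i\le G+o(1)$, and $y_i\le C\,P_i(U_i)+o(1)$ for a constant $C$.*

*(c) If $N_i=\{j\}$, then $y_i\le P_i(A_j)+o(1)$.*

*Proof.* By (1) and (2), $R_i(g_j)\le2e^{p\ell(1-\beta)/2}=O(1)$. The first bound in (b) follows from Lemma A.2(b), because $\kappa k^\beta\to1$ and $p\gamma\to3a/16$.

Let $(\nu_j,T_j)$ be the parameters of $g_j$ relative to $f_i$. All eigenvalues of all the $T_j$ lie in $[m/(cm_0),\,cm/m_0]$. For fixed $\tau_0$ we have $\ell(\tau_0)/\beta\to1-\log\tau_0-1/\tau_0$, and this limit tends to $-\infty$ as $\tau_0\to0$ or $\infty$. Suppose that $m/m_0$ tends to $0$ or $\infty$. Then (2), the unimodality of $\ell$ and $p\beta\ge1$ give $R_i(g_j)\to0$ for every $j$, and all the claims follow.

Passing to subsequences, we may therefore assume that these eigenvalues lie in a fixed compact subset of $(0,\infty)$. For $l\notin N_i$ we have $\|\nu_l\|\ge\Delta/2$. Since $\beta\Delta^2\to\infty$, (2) proves (a).

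We claim that, for $j\in N_i$,
$$\frac1{\beta V_i}\int_{A_j}f_ig_j^\beta\le R_i(g_j)P_i(U_i)+o(1).\tag{8}$$
We may assume that $\pi_j>0$ and that $R_i(g_j)$ is bounded away from zero. Then (2) gives $\beta\|\nu_j\|^2=O(1)$, so $\|\nu_j\|=o(\Delta)$.

Use the standardized coordinates in which $P_i$ is the law of $Z\sim N(0,I)$. The density proportional to $f_ig_j^\beta$ is that of
$$\tilde Z=\zeta+(I+\beta T_j^{-1})^{-1/2}Z,\qquad\zeta=\beta(T_j+\beta I)^{-1}\nu_j .$$
Here $\|\zeta\|=O(\sqrt\beta)$, and the matrix multiplying $Z$ is $I+O(\beta)$ in operator norm.

For $l\notin N_i$ with $\pi_l>0$, write
$$\psi_l(z)=\log\frac{\pi_jg_j}{\pi_lg_l}=z'Wz+\omega'z+\text{constant}.$$
Here $\|W\|=O(1)$, and the norm of $\omega=T_j^{-1}\nu_j-T_l^{-1}\nu_l$ is at least a constant multiple of $\Delta$. We have
$$Z'WZ=\operatorname{tr}W+O_P(\sqrt p),\qquad\tilde Z'W\tilde Z-Z'WZ=O_P(p\beta),\qquad\omega'(\tilde Z-Z)=O_P(\sqrt\beta\,\|\omega\|).$$
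All three error terms are $o_P(\|\omega\|)$, because $p\beta=O(p^{2/3})=o(\Delta)$. So both $\psi_l(Z)/\|\omega\|$ and $\psi_l(\tilde Z)/\|\omega\|$ equal
$$\omega'Z/\|\omega\|+x_p+o_P(1),$$
with the same non-random $x_p$. As $\omega'Z/\|\omega\|$ is standard normal, the two have the same sign with probability tending to one.

Let $B$ be the set on which all these $\psi_l$ are positive. We have shown that $\Pr(\tilde Z\in B)=P_i(B)+o(1)$. Also $B\subset U_i$, and $A_j\subset B$ up to a null set. This proves (8).

The second bound in (b) follows from (a) and (8). If $N_i=\{j\}$, they give
$$y_i\le\{R_i(g_j)-b(g_j)/V_i\}P_i(A_j)+o(1).$$
The expression in braces is at most $1$ by Lemma A.2(a), which proves (c). ∎

**Lemma A.5.** *Let Assumptions 1 and 2 hold, with $\liminf v_1>0$. Suppose either that $r=0$, or that $1\le r\le k/2$, $a>0$ and $u_r>0$. Then*
$$L^*\ge v_1\Psi_r-\log(k-r)-o(v_1).$$
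*If $r\le1$, the same bound holds with $H(\pi^0)$ in place of $\log(k-r)$.*

*Proof.* We give a host to each of the first $k-r$ groups and add a core to each of the first $r$.

If $r\ge1$, put $\tau=s(1+p^{-2/5})-\beta$. By (1), $\tau=1-\beta/2+o(\beta)$. Hence $\xi\to0$ and $J(\tau)\to G$ in Lemma A.3.

For $i\le k-r$, take the host $\tilde f_i$ with scale $\sigma_i\in\{1,1+p^{-2/3}\}$, where all $\sigma_i=1$ if $r=0$. Give it weight proportional to $\alpha_i$, where $\alpha$ is a probability vector with entries bounded away from zero. For $i\le r$, add the core $g_i$ with weight proportional to $\eta_i\alpha_i$. When $r\ge1$ we have $\sigma_i\le\min(\tau/t,1/\tau)$ for large $p$. So Lemma A.3 applies, and the parameter lies in $\Theta_C$ by Assumption 1.

Let $B_i$ be the clusters determined by the weighted hosts alone, and let $E_i=\{D_i\le2p\}$. On $E_i$ we have $D_l\ge(\Delta-\sqrt{2p})^2$ for $l\ne i$, while the log-determinants differ by $O(p)$. Hence $E_i\subset B_i$ for large $p$. Also $K_i\subset E_i$ for $i\le r$. Up to null sets, the clusters of the full parameter are therefore $K_i$ and $B_i\setminus K_i$ for $i\le r$, and $B_i$ for $r<i\le k-r$. Consequently,
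$$L^*\ge\sum_{i\le k-r}F(B_i)\log\alpha_i+\sum_{i\le r}(v_i-\xi)J(\tau)+\sum_{r<i\le k-r}\frac{\pi_i^0}\beta\int_{E_i}f_i\tilde f_i^{\,\beta}-\max_ib(\tilde f_i)-o(1).$$
Since $p\ell(\sigma_i)\to0$, each term of the third sum is at least
$$v_ie^{p\ell(\sigma_i)/2}\Pr(\chi_p^2\le2p)=v_i\{1+o(1)\}.$$
Moreover $b(\tilde f_i)\le\beta V_i=o(v_1)$. Thus
$$L^*\ge v_1\Psi_r+\sum_{i\le k-r}F(B_i)\log\alpha_i-o(v_1).\tag{9}$$
The uniform $\alpha$ gives the first assertion. For $r=0$, the choice $\alpha=\pi^0$ gives the second.

For $r=1$, we make a single host absorb the omitted group. Let $X\sim P_k$, and let $j<k$ maximize $\mathrm E\log f_j(X)$. Take $\sigma_j=1+p^{-2/3}$ and $\alpha_j=\pi_j^0+\pi_k^0$. For the other $l<k$, take $\sigma_l=1$ and $\alpha_l=\pi_l^0$.

With $d_l^2=D_l(\mu_k^0)\ge\Delta^2$, we have $\mathrm ED_l(X)=d_l^2+O(p)$ and $D_l(X)=\mathrm ED_l(X)+O_P(d_l)$. Hence
$$\log\tilde f_j(X)-\log f_j(X)=\tfrac12p^{-2/3}d_j^2\{1+o_P(1)\},$$
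which is of larger order than $d_j$. If $d_l\le2d_j$, the choice of $j$ gives $\log f_j(X)-\log f_l(X)\ge-O_P(d_j)$. If $d_l>2d_j$, this difference equals $\frac12(d_l^2-d_j^2)+o_P(d_l^2)$, and so it is positive with probability tending to one.

Therefore $P_k(B_j)\to1$, and $F(B_i)=\alpha_i+o(1)$ for every $i<k$. Merging two atoms does not increase entropy, so $H(\alpha)\le H(\pi^0)$. The claim now follows from (9). ∎

## References

[1] Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85, 549–559.

[2] Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65, 273–281.

[3] Chakraborty, S., Basu, A. and Ghosh, A. (2022a). Robust clustering with normal mixture models: a pseudo β-likelihood approach. arXiv:2009.04710.

[4] Chakraborty, S., Basu, A. and Ghosh, A. (2022b). Existence and consistency of the maximum pseudo β-likelihood estimators for multivariate normal mixture models. arXiv:2205.05405.

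[5] Chakraborty, S., Basu, A. and Ghosh, A. (2024). A componentwise estimation procedure for multivariate location and scatter: robustness, efficiency and scalability. arXiv:2410.21166.

[6] Coretto, P. and Hennig, C. (2025). Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes. *Journal of Multivariate Analysis* 209, 105446.

[7] Ferrari, D. and Yang, Y. (2010). Maximum L$q$-likelihood estimation. *Annals of Statistics* 38, 753–783.

[8] Fujisawa, H. and Eguchi, S. (2006). Robust estimation in the normal mixture model. *Journal of Statistical Planning and Inference* 136, 3989–4011.

[9] García-Escudero, L. A., Gordaliza, A., Matrán, C. and Mayo-Iscar, A. (2008). A general trimming approach to robust cluster analysis. *Annals of Statistics* 36, 1324–1345.

[10] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

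[11] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
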